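# Implicit Regularization in Matrix Factorization Can Inflate All Norms with an Exponentially Large Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Razin and Cohen showed that fitting observations with a deep matrix factorization can force every norm of the learned matrix to be at least of order $1/\sqrt{\ell}$, where $\ell$ is the training loss. We determine how far this bound can be strengthened. Under the same assumptions on initialization, we construct $d\times d$ matrix sensing problems with orthonormal measurements in which every norm and quasi-norm is at least of order $(1/\sqrt\ell)^{q}$, with $q=2^{\Omega(d)}$. Meanwhile, the distance from the infimal rank is at most $\sqrt{2\ell}$. The exponent is optimal: every sensing problem has $q=2^{O(d)}$, and every completion problem has $q\le 1$. We also prove convergence to zero loss, from scaled identity initialization at any given depth, and from small random initialization at depth two.

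## 1 Introduction

Overparameterized neural networks often generalize without explicit regularization. A common explanation is that gradient descent prefers solutions of small norm. For matrix factorization, Gunasekar et al. [1] made this precise by conjecturing that gradient flow from small initialization solves matrix sensing with minimal nuclear norm. Arora et al. [2] conjectured instead that no norm describes the bias.

Razin and Cohen [3] confirmed the second view. For a $2\times2$ completion problem, any depth $L\ge2$, and any balanced initialization with positive determinant, they proved that every norm or quasi-norm of the learned matrix satisfies
$$\|W(t)\|=\Omega\big(1/\sqrt{\ell(t)}\big).\tag{1}$$
They also showed that $W(t)$ is within $O(\sqrt{\ell(t)})$ of rank one. Convergence of the loss to zero was proved for depth two and scaled identity initialization.

Equation (1) says that halving the training error roughly doubles the required norm. We ask how much worse this tradeoff can be, and obtain three results.

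*(i)* The right-hand side of (1) can be raised to the power $2^k$ in dimension $7k+8$ (Theorem 1).

*(ii)* In these problems the loss does tend to zero, from scaled identity initialization at any given depth, and with probability arbitrarily close to $1/2$ from small Gaussian initialization at depth two (Theorem 2). As $k$ grows, the rate of norm growth in time approaches the fastest that gradient flow allows (Proposition 3).

*(iii)* The best possible power in dimension $d$ is $2^{\Theta(d)}$. For completion problems it is $1$ (Theorem 3). Passing from completion to sensing, the setting of the conjecture in [1], is therefore necessary for any improvement of the power.

Section 2 discusses earlier work and Section 3 describes the model. Section 4 contains the results, and Section 5 concludes. Deferred proofs are in Appendix A.

## 2 Related work

The closest work is [3], and we adopt its central idea: the sign of the determinant is conserved, so it can separate a trajectory from all solutions. Li, Luo and Lyu [4] related small initialization to greedy low-rank learning and refuted the conjecture of [1] by an example with a finite limit. Bai, Zhao and Zhang [5] studied how the observation pattern affects the bias. Divergence at suboptimal loss has been examined by Josz and Li [6] and by Lau [7]. To our knowledge, no earlier work improves the power in (1) or bounds the best possible one.

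Several of our tools have precedents. Forcing large values by repeated squaring is the idea behind Khachiyan's example in semidefinite programming (see [8]). There it is enforced by positive semidefiniteness, whereas here only the sign of one determinant is available. Our convergence proof uses a gradient inequality at infinity of the type studied in [9]. It also uses a curvature bound of the type in [10], and linearization at the origin as in [4].

## 3 Deep matrix factorization

A *matrix sensing* problem on $\mathbb R^{d\times d}$ is given by a loss
$$\ell(W)=\tfrac12\sum\nolimits_j(\langle A_j,W\rangle-b_j)^2 .$$
We assume that its solution set $\mathcal S=\{\ell=0\}$ is nonempty, and write $\mathcal K=\mathcal S-\mathcal S$. The loss is within constant factors of the squared Frobenius distance to $\mathcal S$. In *matrix completion* each $A_j$ picks out one entry. If the $A_j$ are orthonormal, as they are in completion, then
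$$\ell(W)=\tfrac12\|W-Y\|_F^2,\qquad\nabla\ell(W)=W-Y,$$
where $Y$ is the projection of $W$ onto $\mathcal S$.

A factorization of depth $L\ge2$ has parameters $\theta=(W_1,\dots,W_L)$, hidden dimensions at least $d$, and *product matrix* $W=W_L\cdots W_1$. It is trained by gradient flow $\dot\theta=-\nabla\phi(\theta)$ on $\phi(\theta)=\ell(W)$. As in [3], initialization is *balanced*: $W_{l+1}^\top W_{l+1}=W_lW_l^\top$ for all $l$. We write $\ell(t)=\ell(W(t))$ and use three facts.

**(F1)** Balancedness is conserved, and [11, Theorem 1]
$$\dot W=-\sum_{j=1}^L(WW^\top)^{\frac{j-1}L}\,\nabla\ell(W)\,(W^\top W)^{\frac{L-j}L}.$$
Thus an invertible $W(0)$ determines $W(t)$, which depends on it continuously. Balancedness also gives $\|\theta\|^2=L\sum_i\sigma_i(W)^{2/L}$.

**(F2)** The signed singular values of $W$ obey $\dot\sigma_i=-L|\sigma_i|^{2-2/L}\langle\nabla\ell(W),u_iv_i^\top\rangle$, where $u_i,v_i$ are the singular vectors [2, Theorem 3]. Hence $\det W(0)>0$ implies $\det W(t)>0$ for all $t$ [3].

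**(F3)** Since $\dot\ell=-\|\dot\theta\|^2$, Cauchy–Schwarz gives $\|\theta(t)-\theta(0)\|^2\le t\,\ell(0)$. So the flow exists for all time, and $\|W(t)\|_F=O(t^{L/2})$.

**Definition 1.** A problem *admits exponent* $q>0$ if $\inf_{\det W>0}\ell(W)=0$ and there are $a,b>0$ such that
$$\|W\|_F\ge a\,\ell(W)^{-q/2}-b\quad\text{whenever }\det W>0 .$$

Every matrix has a balanced factorization. By (F2), the inequality is therefore equivalent to the same inequality along all trajectories with $\det W(0)>0$. The condition on the infimum excludes vacuous cases. The choice of norm is immaterial, since all norms and quasi-norms on a finite-dimensional space are equivalent. Equation (1) says that the problem of [3] admits exponent $1$.

Following [3], the *infimal rank* of $\mathcal S$ is the least $r$ such that $\mathcal S$ is at distance zero from the matrices of rank at most $r$.

## 4 Implicit regularization can inflate all norms with an exponential exponent

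### 4.1 A matrix sensing problem

Fix $k\ge1$. We describe the solution set as the image of an affine map of $x=(x_0,\dots,x_{k+1})$.

Let $\Gamma(a_1,\dots,a_m)$ be the tridiagonal matrix of size $m+1$ with unit diagonal, with $a_j$ in position $(j,j+1)$ and $-a_j$ in position $(j+1,j)$. Define
$$B(x)=\operatorname{diag}\big(\Gamma(x_1,x_0),\ \Gamma(x_0,x_1,x_2,x_1),\ \dots,\ \Gamma(x_0,x_k,x_{k+1},x_k)\big).$$
This is the identity plus a skew-symmetric matrix, so $\det B>0$ and $\|B^{-1}\|_2\le1$. Let $g$ be the vector with a $1$ in the first coordinate of each block and zeros elsewhere. Put
$$Z(x)=\begin{pmatrix}B(x)&g\\ g^\top&0\end{pmatrix},\qquad \rho(x)=g^\top B(x)^{-1}g .$$
Taking Schur complements within each block gives
$$\rho=\sum_{i=0}^k\frac1{1+s_i},\qquad h_i=\frac{x_{i+1}^2}{1+x_i^2},\qquad s_0=h_0,\qquad s_i=\frac{x_0^2}{1+x_i^2/(1+h_i)}\quad(i\ge1).\tag2$$
In particular $0<\rho\le k+1$, and $\det Z=-\rho\det B<0$ for every $x$.

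The next proposition shows that $\rho$ can be made small, but only by repeated squaring. Let $\partial$ denote differentiation along the vector field $\sum_i\frac{3^i}2x_i\frac{\partial}{\partial x_i}$.

**Proposition 1.** *We have $\inf_x\rho(x)=0$. On the set $\{\rho\le1/3\}$, the function $\partial\log\rho$ is bounded, and*
$$|x_{k+1}|\ge(3\rho)^{-2^k},\qquad \partial\log\rho\le-2/3 .$$

*Proof sketch (complete proof in Appendix A.1).* Small $\rho$ makes every $s_i$ large. A large $s_0$ makes $x_1^2/x_0^2$ large, and a large $s_i$ makes $x_{i+1}^2/x_0^2$ exceed the square of $x_i^2/x_0^2$. ∎

We now change coordinates and add auxiliary blocks, so that small initializations are led into this set. Fix $x^\circ$ with $\rho(x^\circ)\le1/8$, and write $B_\circ=B(x^\circ)$. For $\eta\in(0,1]$ define
$$M(x)=PZ(x)Q,\qquad P=\begin{pmatrix}B_\circ^{-1}&0\\-\sqrt\eta\, g^\top B_\circ^{-1}&\sqrt\eta\end{pmatrix},\qquad Q=\begin{pmatrix}I&-\sqrt\eta\, B_\circ^{-1}g\\0&\sqrt\eta\end{pmatrix}.$$
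Let $\gamma_i=-\frac12\langle M(x^\circ),\partial M/\partial x_i\rangle$ and $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For a parameter $\kappa\ge\max\{1,|\gamma_0|,\dots,|\gamma_{k+1}|\}$, define
$$C_i(x)=I_2+(x_i-x_i^\circ)(\gamma_iI_2+\kappa J),\qquad Y(x)=\operatorname{diag}\big(C_0(x),\dots,C_{k+1}(x),M(x)\big).$$
The matrix $Y(x)$ has size $d=7k+8$. Our problem is
$$\mathcal S=\{Y(x):x\in\mathbb R^{k+2}\},\qquad\ell(W)=\tfrac12\operatorname{dist}(W,\mathcal S)^2 .\tag3$$
Any orthonormal basis of $\mathcal K^\perp$ serves as its measurements. Direct multiplication gives
$$T:=Y(x^\circ)=\operatorname{diag}(1,\dots,1,-\tau),\qquad\tau=\eta\rho(x^\circ)\le\eta/8 .$$
The choice of the $\gamma_i$ makes $T$ orthogonal to $\mathcal K$. So $T$ is the solution of least Frobenius norm, and this norm is below $\sqrt d$.

**Proposition 2.** *Let $\beta=\max\{2,\|B_\circ\|_2\}$ and $\sigma(x)=\sigma_d(Y(x))$. There is $\eta\in(0,1/\beta]$ such that the following hold for every admissible $\kappa$.*

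*(a) For all $x$, we have $\det Y<0$, $\ \sigma_{d-1}(Y)\ge1/\beta>\sigma$, and $\frac34\eta\rho\le\sigma\le2\eta\rho$.*

*(b) On $\{\sigma\le\eta/4\}$, we have $\partial\log\sigma\le-1/2$, and $\partial Y=\Xi_1Y+Y\Xi_2$ for bounded matrices $\Xi_1(x),\Xi_2(x)$.*

*Proof sketch (complete proof in Appendix A.2).* The inverse of $Y$ is a bounded matrix plus a rank-one matrix of norm about $1/(\eta\rho)$. The field $\partial$ acts on each tridiagonal block as a diagonal rescaling, up to a constant matrix. ∎

We fix this $\eta$ from now on. By part (a) and Proposition 1, the infimal rank of $\mathcal S$ is $d-1$.

### 4.2 Small loss forces very large norms

**Theorem 1.** *Train a factorization of any depth $L\ge2$ on problem (3), from any balanced initialization with $\det W(0)>0$. For every norm or quasi-norm $\|\cdot\|$ and all $t\ge0$,*
$$\|W(t)\|\ \ge\ c_{\|\cdot\|}\left[\Big(\frac{a}{\sqrt{2\ell(t)}}\Big)^{2^k}-b\right].\tag4$$
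*Here $a=\eta/4$, $b=|x^\circ_{k+1}|+1$, and $c_{\|\cdot\|}>0$ is any constant with $\|\cdot\|\ge c_{\|\cdot\|}\|\cdot\|_F$. Moreover, the distance of $W(t)$ from the infimal rank of $\mathcal S$ is at most $\sqrt{2\ell(t)}$.*

*Proof.* By (F2), it suffices to treat an arbitrary $W$ with $\det W>0$. Let $Y=Y(x)$ be its projection onto $\mathcal S$, so that $\|W-Y\|_F=\sqrt{2\ell}$. Since $\det Y<0$, the segment from $W$ to $Y$ contains a singular matrix. Therefore
$$\sigma_d(W)\le\sqrt{2\ell},\qquad\sigma(x)\le\sqrt{2\ell}.\tag5$$
The first inequality is the claim about rank.

If $\sqrt{2\ell}>a$, the right-hand side of (4) is negative. Otherwise, (5) and Proposition 2(a) give $3\rho\le\sqrt{2\ell}/a\le1$. Proposition 1 then gives $|x_{k+1}|\ge(a/\sqrt{2\ell})^{2^k}$. One entry of $Y$ equals $\kappa(x_{k+1}-x_{k+1}^\circ)$, so
$$\|W\|_F\ge\|Y\|_F-1\ge|x_{k+1}|-b.\qquad∎$$

The constants in (4) depend on $k$ because of the change of coordinates. Without that change, one gets a bound with absolute constants.

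**Remark.** Consider the loss $\frac12\operatorname{dist}(W,\{Z(x)\})^2$ in dimension $5k+4$. Here some entries are observed and the others are tied together up to sign. The solution $Z(0)$ has entries in $\{0,1\}$. Nevertheless,
$$\det W>0\ \text{ and }\ \ell(W)\le\tfrac1{128}\quad\Longrightarrow\quad\|W\|_F\ge2^{2^k}.$$
Indeed, $\|B^{-1}g\|^2=\|B^{-\top}g\|^2=\rho$, so block inversion gives $\|Z^{-1}\|_2\le2+1/\rho$. As in (5), the projection $Z$ of $W$ has $\|Z^{-1}\|_2\ge8$. Hence $\rho\le1/6$, and Proposition 1 gives $\|W\|_F\ge\sqrt2\cdot2^{2^k}-1/8$.

### 4.3 The loss tends to zero

We first show that once the loss passes a threshold, which does not depend on depth, it must tend to zero.

**Proposition 3.** *In the setting of Theorem 1, suppose $\sqrt{2\ell(t_0)}\le\eta/4$ for some $t_0$. Then $\ell(t)\to0$, every norm and quasi-norm of $W(t)$ tends to infinity, and*
$$\max_{t'\le t}\|W(t')\|=\Omega\Big(t^{\frac L2\cdot\frac{2^k}{2^k+L}}\Big).$$

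*Proof sketch (complete proof in Appendix A.3).* If the gradient is very small, the residual is aligned with the last singular pair of $Y$. Proposition 2(b) then supplies a descent direction. This yields $\|\theta\|\,\|\nabla\phi\|\ge c\,\ell$. ∎

By (F3), the exponent of $t$ cannot exceed $L/2$ in any problem. Proposition 3 approaches this limit as $k\to\infty$.

The threshold is reached from arbitrarily small initializations.

**Theorem 2.** *Fix $k\ge1$.*

*(a) Let $L\ge2$, and let $\kappa$ be sufficiently large in terms of $k$ and $L$. Then the conclusions of Proposition 3 hold for all $W(0)$ in an open set containing $\{\alpha I:0<\alpha\le1\}$.*

*(b) Let $L=2$ and $\delta>0$, and let $W_{\rm init}$ be a random matrix with a density. For every sufficiently large $\kappa$ there is $\alpha_0>0$ with the following property. With probability at least $\Pr(\det W_{\rm init}>0)-\delta$, the conclusions of Theorem 1 and Proposition 3 hold for $W(0)=\alpha W_{\rm init}$ and all $0<\alpha\le\alpha_0$.*

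For a standard Gaussian $W_{\rm init}$, the probability in (b) is at least $1/2-\delta$.

*Proof sketch (complete proof in Appendix A.4).* For large $\kappa$, the space $\mathcal K$ is nearly orthogonal to all symmetric matrices. The flow then tracks the flow for the fully observed target $T$, whose error tends to $\tau<\eta/4$. A curvature bound makes the tracking uniform in $\alpha$. ∎

### 4.4 Perturbed observations

In [3], perturbing the observations by $\epsilon$ leaves a lower bound of order $1/(\epsilon+\sqrt{2\ell})$. This bound is also raised to the power $2^k$.

**Corollary 1.** *Perturb the vector $(b_j)$ in problem (3) by at most $\epsilon$ in Euclidean norm, and train on the resulting loss $\tilde\ell$. Then both bounds of Theorem 1 hold with $\sqrt{2\ell(t)}$ replaced by $\epsilon+\sqrt{2\tilde\ell(t)}$.*

*Proof.* The determinant stays positive by (F2). The proof of Theorem 1 applies to every matrix of positive determinant, and $\sqrt{2\ell}\le\epsilon+\sqrt{2\tilde\ell}$. ∎

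### 4.5 The exponent is optimal

**Theorem 3.** *Suppose a $d\times d$ sensing problem admits exponent $q$.*

*(a) We have $q\le2^{Cd}$ for an absolute constant $C$, whatever the number of measurements.*

*(b) If $\mathcal K$ contains a rank-one matrix, then $q\le1$. In particular, $q\le1$ for every completion problem.*

*Proof sketch (complete proof in Appendix A.5).* The exponent measures how slowly $\sigma_d$ can decay on $\mathcal S$. Along a rank-one direction it decays like the inverse of the norm. In general, a ridge regression identity describes the decay using only $2d$ variables, and quantifier elimination bounds its algebraic degree. ∎

Problem (3) admits exponent $2^k$. The inequality is Theorem 1. The infimum condition follows from $\inf\sigma=0$ by reversing the sign of the last singular value of $Y(x)$. Padding $Y$ with an identity block covers every dimension $d\ge15$. Hence **the supremum of admissible exponents in dimension $d$ is $2^{\Theta(d)}$.**

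## 5 Summary

Under the assumptions of Razin and Cohen on initialization, fitting observations can force all norms to grow as an exponentially large power of the inverse training error. This happens although a solution of norm below $\sqrt d$ exists. The exponential order is the best possible for sensing, and the power obtained in [3] is the best possible for completion.

Some limitations remain. Theorem 1 holds for all depths at once, but the parameter $\kappa$ in Theorem 2(a) depends on depth. Convergence from small random initialization is proved only at depth two. Of the two rank measures in [3], we treat distance from the infimal rank and make no claim about effective rank.

## A Deferred proofs

### A.1 Proof of Proposition 1

Take $x_i=\xi^{3^i}$ and let $\xi\to\infty$. Then $h_i\sim\xi^{4\cdot3^i}$ and $x_i^2/(1+h_i)\to0$. So all $s_i\to\infty$ and $\rho\to0$.

Now let $\rho\le1/3$, and put $\nu=1/\rho-1\ge2$. By (2), every $s_i$ is at least $\nu$. In particular $x_0^2\ge s_1\ge\nu$. Let $r_i=x_i^2/x_0^2$, so that $r_1\ge h_0\ge\nu$.

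Suppose $1\le i\le k$ and $r_i\ge1$. From $\nu\le s_i\le(1+h_i)/r_i$ we get
$$h_i\ge\nu r_i-1\ge\nu r_i/2\ge1,\qquad r_{i+1}\ge r_ih_i\ge\nu r_i^2/2\ge1 .$$
By induction these bounds hold for all $1\le i\le k$. The quantity $\nu r_i/2$ starts at $\nu^2/2$ or more and is at least squared at each step. Thus
$$x_{k+1}^2\ge\nu r_{k+1}\ge(\nu^2/2)^{2^k}.$$
Since $\nu\ge2/(3\rho)$, the bound on $|x_{k+1}|$ follows.

All $x_i$ are nonzero on this set, and $\partial\log x_i^2=3^i$. Hence $\partial\log h_i\ge2\cdot3^i$. Since $h_i\ge1$, it follows that $\partial\log(1+h_i)\ge3^i$. So $\partial\big(x_i^2/(1+h_i)\big)\le0$, and $\partial\log s_i\ge1$ for every $i\ge0$. As $s_i\ge2$, each summand of $\rho$ has logarithmic derivative at most $-2/3$, and so does $\rho$.

Finally, $\rho$ is built from $1$ and the $x_i^2$ by sums and quotients of positive quantities. These operations preserve boundedness of logarithmic derivatives. ∎

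### A.2 Proof of Proposition 2

The field $\partial$ multiplies each parameter $a_j$ of a block $\Gamma$ by a constant $w_j$. In each block, solve $D_{jj}+D_{j+1,j+1}=w_j$ recursively. This gives a constant diagonal matrix $D$ with
$$\partial B=DB+BD-2D.\tag6$$
Since $\|B^{-1}\|_2\le1$, the matrix $\partial(B^{-1})=-B^{-1}(\partial B)B^{-1}$ is bounded uniformly in $x$. So is $\partial\rho$.

Block inversion of $Z$, followed by multiplication by $Q^{-1}$ and $P^{-1}$, gives
$$M^{-1}=\begin{pmatrix}B^{-1}B_\circ&0\\0&0\end{pmatrix}-\frac1{\eta\rho}\begin{pmatrix}\sqrt\eta\,(B_\circ^{-1}-B^{-1})g\\1\end{pmatrix}\begin{pmatrix}\sqrt\eta\,g^\top(I-B^{-1}B_\circ)&1\end{pmatrix}.\tag7$$
Thus $M^{-1}=-(\eta\rho)^{-1}(ee^\top+\sqrt\eta N)$, where $e$ is the last basis vector, and $N$ and $\partial N$ are bounded uniformly in $x$ and $\eta\le1$. For small $\eta$ the top singular value of $ee^\top+\sqrt\eta N$ is simple. Uniformly in $x$, we obtain
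$$\sigma_{\min}(M)=\eta\rho\,\big(1+O(\sqrt\eta)\big),\qquad\partial\log\sigma_{\min}(M)=\partial\log\rho+O(\sqrt\eta).\tag8$$

*Part (a).* Write $y=x_i-x_i^\circ$. The block $C_i$ is a rotation multiplied by $\sqrt{(1+\gamma_iy)^2+\kappa^2y^2}$. This factor is at least $\kappa|y|$, and at least $\kappa/\sqrt{\kappa^2+\gamma_i^2}\ge1/\sqrt2$. Hence $\det C_i>0$, $\|C_i^{-1}\|_2\le2$, and $(\partial C_i)C_i^{-1}$ is bounded in $x$.

Since $\det P,\det Q>0$, we get $\det Y<0$. By (7), $Y^{-1}$ is a rank-one perturbation of a matrix of spectral norm at most $\beta$. So $\sigma_{d-1}(Y)\ge1/\beta$. For small $\eta$, (8) and $\rho\le k+1$ give
$$\tfrac34\eta\rho\le\sigma_{\min}(M)\le2\eta\rho<1/\beta .$$
Therefore $\sigma=\sigma_{\min}(M)$, which proves (a).

*Part (b).* If $\sigma\le\eta/4$, then $\rho\le1/3$. By (8) and Proposition 1, $\partial\log\sigma$ is bounded there, and is at most $-1/2$ for small $\eta$. None of the conditions on $\eta$ involves $\kappa$.

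Let $\tilde D=\operatorname{diag}(D,0)$. By (6), $\partial Z-\tilde DZ-Z\tilde D$ is constant. Together with the bound on $(\partial C_i)C_i^{-1}$, this gives
$$\partial Y=\Xi_1'Y+Y\Xi_2'+H$$
with $\Xi_1',\Xi_2',H$ bounded.

It remains to absorb $H$. Let $Y=\sum_i\sigma_iu_iv_i^\top$ be a singular value decomposition, and expand $H=\sum_{i,j}H_{ij}u_iv_j^\top$. We have
$$\partial\sigma=u_d^\top(\partial Y)v_d=\sigma\,(u_d^\top\Xi_1'u_d+v_d^\top\Xi_2'v_d)+H_{dd},$$
so $H_{dd}=O(\sigma)$. Also,
$$u_iv_j^\top=\sigma_j^{-1}u_iu_j^\top Y=\sigma_i^{-1}Yv_iv_j^\top .$$
For $(i,j)\ne(d,d)$, one of $\sigma_i,\sigma_j$ is at least $1/\beta$. Hence every term of $H$ is a bounded left or right multiple of $Y$. ∎

### A.3 Proof of Proposition 3

For a matrix $W$, let $Y$ be its projection onto $\mathcal S$. Put $R=W-Y=\nabla\ell(W)$ and $\lambda=\|R\|_F$. We claim that there is $c>0$ with
$$\|RW^\top\|_F+\|W^\top R\|_F\ge c\lambda^2\qquad\text{whenever }\det W>0,\ \lambda\le\eta/4.\tag9$$

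Suppose not, and take a sequence of such matrices along which the left-hand side is $o(\lambda^2)$. Note that $\lambda>0$, and that Proposition 2(b) applies to $Y$ by (5). Let $\hat R=R/\lambda$.

We have $\sigma_{d-1}(W)\ge1/\beta-\lambda\ge1/(2\beta)$ and $\hat RW^\top=o(\lambda)$. So $\hat R$ is within $o(1)$ of a rank-one matrix. Let $(\hat u,\hat v)$ be the top singular pair of $-\hat R$, whose singular value is $1-o(1)$. From $W\hat R^\top=o(\lambda)$ and $W^\top\hat R=o(\lambda)$ we get $W\hat v=o(\lambda)$ and $W^\top\hat u=o(\lambda)$. Therefore
$$Y\hat v=\lambda\hat u+o(\lambda),\qquad Y^\top\hat u=\lambda\hat v+o(\lambda).$$

The symmetric matrix $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$ has eigenvalues $\pm\sigma_i(Y)$. All of them except $+\sigma_d(Y)$ are at distance at least $\lambda$ from $\lambda$, because $\sigma_{d-1}(Y)\ge1/\beta\ge2\lambda$. Thus $(\hat u,\hat v)=\pm(u_d,v_d)+o(1)$, and $\hat R=-u_dv_d^\top+o(1)$. Proposition 2(b) gives
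$$\langle\hat R,\Xi_1\hat R+\hat R\Xi_2\rangle=u_d^\top\Xi_1u_d+v_d^\top\Xi_2v_d+o(1)=\partial\log\sigma+o(1)\le-\tfrac12+o(1).$$
On the other hand, $R$ is orthogonal to $\partial Y=\Xi_1Y+Y\Xi_2\in\mathcal K$. Hence
$$\langle R,\Xi_1R+R\Xi_2\rangle=\langle R,\Xi_1W+W\Xi_2\rangle=o(\lambda^2).$$
The last two displays contradict each other, which proves (9).

Now $RW^\top=(\nabla_{W_L}\phi)W_L^\top$ and $W^\top R=W_1^\top\nabla_{W_1}\phi$. So (9) gives $\|\theta\|\|\nabla\phi\|\ge c\ell$ for $t\ge t_0$, that is,
$$\frac d{dt}\frac1\ell\ge\frac{c^2}{\|\theta\|^2}.$$
By (F3), $\|\theta\|^2=O(1+t)$, so $\ell\to0$. Theorem 1 then shows that all norms and quasi-norms diverge.

Let $m(t)=\max_{t'\le t}\|W(t')\|_F$. By (F1), the same differential inequality gives $1/\ell(t)=\Omega(t/m^{2/L})$. Theorem 1 gives $1/\ell(t)=O(m^{2/2^k})$. Hence $m^{2/L+2/2^k}=\Omega(t)$, as required. ∎

### A.4 Proof of Theorem 2

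By (F1), we may use square layers and any balanced factorization of $W(0)$. It suffices to reach $\|W-T\|_F<\eta/4$. Proposition 3 then applies, and reaching this set is an open condition on $W(0)$. Constants below do not depend on $\kappa$ or $\alpha$.

**A comparison inequality.** As $\kappa\to\infty$, the matrices $\kappa^{-1}\partial Y/\partial x_i$, which span $\mathcal K$, tend to linearly independent skew-symmetric matrices. Hence for any $\varepsilon\in(0,1)$ and all large $\kappa$, the orthogonal projection $\Pi$ onto $\mathcal K$ satisfies
$$\|\Pi W\|_F\le\varepsilon\|W\|_F\quad\text{for symmetric }W .$$
Since $T\perp\mathcal K$, we have $\nabla\ell(W)=W-T-\Pi W$. In particular $\|\nabla\ell(W)\|_2\le1+\|W\|_F$ for all $W$.

If all layers have spectral norm at most $r$, then convexity of $\ell$ gives
$$\nabla^2\phi[\Delta,\Delta]\ge-2\|\nabla\ell\|_2\,r^{L-2}\sum_{i<j}\|\Delta_i\|_F\|\Delta_j\|_F\ge-(L-1)\|\nabla\ell\|_2\,r^{L-2}\|\Delta\|^2 .$$

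Let $\bar\theta(t)$ be a *reference* gradient flow for the loss $\frac12\|W-T\|_F^2$. Suppose its product $\bar W$ is symmetric and its layers have spectral norm at most $\lambda(t)\le1$. At $\bar\theta$, the gradients of the two objectives differ by $O(\varepsilon\lambda^{2L-1})$. Put $\Delta=\theta-\bar\theta$, and apply the Hessian bound along the segment from $\bar\theta$ to $\theta$. Whenever $\|\Delta\|\le\omega\lambda$ with $\omega\le1$, we get
$$\frac d{dt}\|\Delta\|\le(L-1)(1+\omega)^{L-2}(1+C\lambda^L)\,\lambda^{L-2}\|\Delta\|+C\varepsilon\lambda^{2L-1}.\tag{10}$$

In both parts we will find a time at which $\|\Delta\|=O(\varepsilon)$, and after which the reference reaches $\|\bar W-T\|_F<\eta/5$ in uniformly bounded time. The vector fields are polynomials with coefficients bounded uniformly in $\kappa$. Grönwall's inequality therefore keeps $\|\Delta\|=O(\varepsilon)$ over that remaining time, which finishes the proof for small $\varepsilon$.

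**Part (a).** Start both flows with all layers equal to $\alpha^{1/L}I$. Every reference layer is then $\operatorname{diag}(\lambda,\dots,\lambda,\mu)$, where
$$\dot\lambda=\lambda^{L-1}(1-\lambda^L),\qquad\dot\mu=-\mu^{L-1}(\tau+\mu^L),\qquad0<\mu\le\lambda\le1 .$$
We claim that $\|\Delta\|<C\varepsilon\lambda^{L+1}$ as long as $\lambda\le\lambda_0$, for a small constant $\lambda_0$. This holds initially. At a first time of equality, apply (10) with $\omega=C\lambda_0^L$. For small $\lambda_0$ it gives
$$\frac d{dt}\|\Delta\|\le(L+\tfrac14)\,C\varepsilon\lambda^{2L-1}<(L+1)(1-\lambda^L)\,C\varepsilon\lambda^{2L-1}=\frac d{dt}\big(C\varepsilon\lambda^{L+1}\big).$$
This is a contradiction.

So $\|\Delta\|=O(\varepsilon)$ at the first time when $\lambda\ge\lambda_0$, which may be time zero. From there $(\lambda,\mu)\to(1,0)$, uniformly over starting points in $[\lambda_0,1]\times[0,1]$. Thus $\|\bar W-T\|_F\to\tau\le\eta/8$ uniformly, as required.

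**Part (b).** For $\det W_{\rm init}>0$, write $W_{\rm init}=OS^2$ with $O\in SO(d)$ and $S$ symmetric positive definite. Let $U=W_2$ and $V=W_1^\top$, initialized at $\sqrt\alpha\,OS$ and $\sqrt\alpha\,S$. Define
$$F=\tfrac12\operatorname{diag}(1,\dots,1,0)\,(I+O)S .$$
For almost every such $W_{\rm init}$, the matrix $I+O$ is invertible, and $F$ has rank $d-1$. Choose a compact set of these $W_{\rm init}$ with probability at least $\Pr(\det W_{\rm init}>0)-\delta$. On it, the nonzero singular values of $F$ lie in $[1/m,m]$ for some $m$. This set does not depend on $\kappa$, and constants may now depend on it.

The linearization of the flow at the origin is $\frac d{dt}(U\pm V)=\pm T(U\pm V)$. Since $\tau<1$, its solution from $(OS,S)$, multiplied by $e^{-t}$, tends to $(F,F)$ uniformly on the compact set. Fix a large time $t_1$, and then take $\alpha_0$ small. For all $\alpha\le\alpha_0$, the actual flow satisfies
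$$(U,V)(t_1)=\sqrt\alpha\,e^{t_1}\big((F,F)+O(\varepsilon)\big),\qquad\sqrt\alpha\,e^{t_1}m<1/2 .$$

Start the reference at time $t_1$ from $\sqrt\alpha\,e^{t_1}(F,F)$. It satisfies $\bar U=\bar V$ and $\dot{\bar U}=(T-\bar U\bar U^\top)\bar U$. Since $T$ is the identity on the range of $F$, the singular vectors of $\bar U$ stay fixed. Its $d-1$ nonzero singular values obey $\dot\lambda_j=\lambda_j(1-\lambda_j^2)$.

Let $\lambda$ be the largest of them, and put $\omega=\|\Delta\|/\lambda$, so that $\omega(t_1)=O(\varepsilon)$. While $\omega\le1$, (10) gives
$$\dot\omega\le(C+1)\lambda^2\omega+C\varepsilon\lambda^2 .$$
The integral of $\lambda^2$ up to the time when $\lambda=1/2$ is bounded by an absolute constant. So for small $\varepsilon$, we have $\omega=O(\varepsilon)$ up to that time.

The ratios $\lambda_j/\lambda$ are nondecreasing, so at that time every $\lambda_j$ is at least $1/(2m^2)$. From there all $\lambda_j\to1$ uniformly, and $\|\bar W-T\|_F\to\tau$. ∎

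### A.5 Proof of Theorem 3

No solution can have nonnegative determinant. Such a solution would be a limit of matrices with positive determinant, bounded norm and vanishing loss, contrary to Definition 1. So $\det<0$ on $\mathcal S$. Since $\inf_{\det W>0}\ell(W)=0$, the argument for (5) gives $\inf_{\mathcal S}\sigma_d=0$. In particular $\mathcal K\ne\{0\}$.

Given $Y\in\mathcal S$, reverse the sign of its last singular value. The result has positive determinant, the same Frobenius norm, and loss $O(\sigma_d(Y)^2)$. Hence there are $a',b>0$ with
$$\|Y\|_F\ge a'\sigma_d(Y)^{-q}-b\qquad\text{for all }Y\in\mathcal S.\tag{11}$$
Fix $Y_0\in\mathcal S$.

**Part (b).** Let $X\in\mathcal K$ have rank one. The function $\xi\mapsto\det(Y_0+\xi X)$ is affine and never vanishes, so it is constant. The Sherman–Morrison formula then reads
$$(Y_0+\xi X)^{-1}=Y_0^{-1}-\xi\,Y_0^{-1}XY_0^{-1}.$$
As $\xi\to\infty$, we have $\sigma_d(Y_0+\xi X)=\Theta(1/\xi)$ and $\|Y_0+\xi X\|_F=\Theta(\xi)$. So (11) forces $q\le1$. In a completion problem, $\mathcal K\neq\{0\}$ means that some entry is unobserved, and this entry supplies $X$.

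**Part (a).** For $\lambda>0$ define
$$z(\lambda)=\min_{X\in\mathcal K,\ \|v\|=1}\ \|(Y_0+X)v\|^2+\lambda\|X\|_F^2 .$$
The minimum is attained, and it is positive because every solution is invertible. It tends to zero as $\lambda\to0$ because $\inf_{\mathcal S}\sigma_d=0$.

Let $(X_j)$ be an orthonormal basis of $\mathcal K$, and put $G(v)=\sum_jX_jvv^\top X_j^\top$. This is a $d\times d$ matrix whose entries are quadratic in $v$. For fixed $v$, minimizing over $X$ is a ridge regression problem, with value
$$\lambda\,(Y_0v)^\top(\lambda I+G(v))^{-1}Y_0v .$$
So the set $\{(\lambda,\zeta):\lambda>0,\ \zeta\ge z(\lambda)\}$ is defined by the formula
$$\exists u,v\in\mathbb R^d:\quad\lambda>0,\quad\|v\|^2=1,\quad(\lambda I+G(v))u=Y_0v,\quad\lambda\,u^\top Y_0v\le\zeta .$$

We use the following case of quantifier elimination [12, Theorem 1.3.1]. A subset of $\mathbb R^2$ defined with $n$ existential quantifiers and polynomials of degree at most $3$ has a quantifier-free description by polynomials of degree at most $3^{O(n)}$. Here $n=2d$, so the degrees are at most $2^{Cd}$ for an absolute constant $C$.

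The graph of $z$ lies in the boundary of this set. Hence some nonzero polynomial $p$ of degree at most $2^{Cd}$ satisfies $p(\lambda,z(\lambda))=0$ along a sequence $\lambda\to0$. Being semialgebraic, $z$ satisfies $z(\lambda)\sim c\lambda^\gamma$ for some $c,\gamma>0$. The lowest-order terms of $p(\lambda,z(\lambda))$ must cancel. So $p$ has two distinct monomials $\lambda^i\zeta^j$ and $\lambda^{i'}\zeta^{j'}$ with $i+\gamma j=i'+\gamma j'$. It follows that $\gamma\ge2^{-Cd}$.

A minimizer in the definition of $z(\lambda)$ gives a solution $Y$ with $\sigma_d(Y)=O(\lambda^{\gamma/2})$ and $\|Y\|_F=O(\lambda^{-1/2})$. Letting $\lambda\to0$ in (11) yields $q\gamma\le1$. Therefore $q\le2^{Cd}$. ∎
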